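# Information Prices the Surplus: Watching a Noisy No-Regret Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Su and Vlatakis-Gkaragkounis recently found a regime in which noise protects a Follow-the-Regularized-Leader (FTRL) learner. With learning rate $\eta_t\propto t^{-\rho}$, $\rho<1/2$, accumulated score noise lowers the optimal surplus in matching pennies from order $T^{1-\rho}$ to order $\sqrt T$. Their optimizer never observes the learner. We ask how fast this protection disappears as the optimizer acquires information.

We prove three results for nondegenerate i.i.d. noise increments of finite variance. First, in every game and for every regularizer, play that carries $I$ nats of information about the noise earns surplus $O(\sqrt{(1+I)T})$. Second, if the learner has no pure min–max strategy, seeing $k\ge1$ of its realized actions yields $\Omega(\min\{\sqrt{kT},T^{1-\rho}\})$. This order is optimal for every strongly convex regularizer. Third, for multiplicative weights and $I\gg\log T$, we compute the information–surplus curve in completely mixed games. It is asymptotically exact when the learner has two actions. In any dimension it is exact up to a factor that tends to one as the noise grows. In matching pennies, with noise variance $\sigma^2$ on the score difference, the optimal surplus is asymptotic to $\frac{\sigma^2+4}{2\sigma}\sqrt{IT/2}$ for $\log T\ll I\ll T^{1-2\rho}$.

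## 1 Introduction

Each night a smuggler sends a courier along one of several routes, and a patrol guards one of them. The patrol chooses by a public learning rule, applied to a running tally of unreliable reports. The smuggler knows the rule but not the reports, and her accounts are settled only at the end of the season. As the errors accumulate, she loses track of where the patrol is leaning. She can pay a lookout to tell her which route was guarded on a given night. How many nights should she pay for?

Her objective is *strategic surplus*, the cumulative payoff in excess of the minimax benchmark. Su and Vlatakis-Gkaragkounis [SV26b] study it against noisy FTRL and describe three ways to earn it: normal, selection, and movement exploitation. Their movement guarantee has order $T^{1-\rho}$, but it fails when the noise accumulates and $\rho<1/2$. In that regime they prove that oblivious play in matching pennies earns only $\Theta(\sqrt T)$ [SV26b, Appendix F.5].

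**Observation: the missing variable.** This bound relies on the optimizer knowing nothing about the realized noise. Yet every action the learner takes reveals something about it.

**Technical challenges.** Random-walk noise is persistent, so one observation remains useful for many rounds. An upper bound must avoid charging for that observation repeatedly. The optimizer also moves the scores it is trying to estimate, and the noise may have neither a density nor a third moment.

We address two questions.

- **(Q1)** *How much surplus can a given amount of information about the noise support?*
- **(Q2)** *Which observations attain that amount, and at what exact rate?*

**Our model.** We keep the learner and the cumulative noise of [SV26b]. The optimizer may use any signal about past noise, subject to a budget $I$ on the mutual information between its play and the noise. Oblivious play is the case $I=0$.

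**Our results at a glance.**

★ *Learner's side*

- **A square-root law.** Surplus is $O(\sqrt{(1+I)T})$ for every game, regularizer, and signal (Theorem 3.1). The case $I=0$ extends the upper bound of [SV26b] from matching pennies to all games.

★ *Optimizer's side*

- **Surplus from persistence.** After seeing one realized action, the optimizer best-responds to it for a short time. With $k$ looks this earns order $\min\{\sqrt{kT},T^{1-\rho}\}$ (Theorem 4.1). Watching a $T^{-2\rho}$ fraction of the rounds therefore undoes the protection.
- **The exchange rate.** Against multiplicative weights we obtain an explicit curve joining the two regimes (Theorem 5.1). The strategy behind it keeps the learner's mixed strategy approximately Dirichlet distributed.

**Remark 1.1 (More noise can hurt the learner).** In matching pennies, the oblivious alternation of [SV26b] earns about $\sqrt T/(\sigma\sqrt{2\pi})$, which decreases with $\sigma$. For $\log T\ll I\ll T^{1-2\rho}$, the optimal surplus against multiplicative weights is instead smallest at $\sigma=2$. No fixed noise level brings it asymptotically below $\sqrt{2IT}$.

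### 1.1 Related Work

▶ ***Surplus against regularized learners.*** The noiseless problem is studied in [ADD24, SV26a], and the noisy problem with oblivious play in [SV26b]. We start from the usual potential and Bregman decomposition; see [ALST14] and [SV26a, Theorem 3.3].

▶ ***Perturbed leaders.*** Devroye, Lugosi, and Neu [DLN13] prove $O(\sqrt T)$ regret for random-walk perturbations against oblivious adversaries. Hutter and Poland [HP05] point out that an adaptive adversary may learn a perturbation that is not redrawn. We quantify the range between these two adversaries.

▶ ***The value of information.*** In repeated games with a fixed hidden state, Neyman [Ney13] bounds the error term of [AM95] by order $\sqrt{T\cdot\text{entropy}}$, using Pinsker's inequality and the chain rule. We apply the same two tools backward in time, to a state that moves. Mutual-information budgets come from rational inattention [Sim03].

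▶ ***Feedback and thermodynamics.*** Sagawa and Ueda [SU10] bound the work extractable by feedback in terms of information. Our per-round information cost corresponds to the nonpredictive information of Still et al. [SSBC12]. Closest to Section 5, Leighton et al. [LBE+26] bound the information rate of a controller by the entropy rate of the passive dynamics. They obtain performance–information frontiers from Schrödinger ground states, and our Dirichlet law plays the role of their optimal distribution. Our proofs do not use these results. They handle a finite horizon, discrete time, finite-variance increments, and controls restricted to the rows of a game.

**Organization.** Section 2 gives the model. Section 3 answers (Q1), and Sections 4 and 5 answer (Q2). Complete proofs are in the appendices.

## 2 Preliminaries

The optimizer's payoff matrix is $A\in\mathbb R^{n\times m}$, $m\ge2$, with rows $A_i$. Subtracting a constant from $A$ changes neither responses nor surplus, so we take $\operatorname{Val}(A)=0$. We write $|\cdot|$ for the Euclidean norm and put $\alpha=\max_i|A_i|$. In round $t<T$ the optimizer plays $x_t\in\Delta_n$, with payoff vector $a_t=A^\top x_t$.

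**Noise model.** The increments $z_0,z_1,\ldots$ are i.i.d. copies of $z\in\mathbb R^m$, with mean zero and finite covariance $\Sigma\succ0$. Put $Z_t=\sum_{\tau<t}z_\tau$. Let $\sigma_{jl}^2>0$ be the variance of the difference between coordinates $j\neq l$ of $z$.

**The learner.** A regularizer is a continuous, strictly convex function $h$ on $\Delta_m$. We normalize $\min h=0$ and put $H=\max h$. With $Q_h(u)=\arg\max_{y\in\Delta_m}\{\langle u,y\rangle-h(y)\}$, the learner plays
$$y_t=Q_h(\eta_tU_t),\qquad U_{t+1}=U_t-a_t+z_t,\qquad U_0=0.$$
Throughout, $\eta_t=\eta_0(t+1)^{-\rho}$ with $0<\rho<1/2$.

**The optimizer.** The optimizer knows the model and $T$. It does not observe its payoffs during play. Its objective is
$$\operatorname{Surplus}(x)=\mathbb E\sum_{t<T}\langle a_t,y_t\rangle .$$

**Definition 2.1 (Information budget).** A random trajectory $x=x_{<T}$ is *causal* if every $z_t$ is independent of $\mathcal F_t=\sigma(z_{<t},x_{\le t})$, where $x_{\le t}$ means $x$ for $t\ge T$. Its *information* is the mutual information $\operatorname{MI}(x;z_{<T})$, in nats. For $I\in[0,\infty]$, let $V_T(I)$ be the supremum of surplus over causal trajectories with information at most $I$.

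**Definition 2.2 (Looks).** A *look* at round $t$ reveals the learner's realized action $J_t\sim y_t$ after $x_t$ is played. Let $V_T^{\rm look}(k)$ be the optimal surplus with private randomness and at most $k$ adaptively timed looks.

Such a trajectory is a function of an independent seed and $k$ symbols from $[m]$. Hence
$$V_T^{\rm look}(k)\le V_T(k\log m).\tag{1}$$
Constants may depend on the game, regularizer, noise law, and schedule. They never depend on $T$, $I$, or $k$.

## 3 The Learner's Protection under Limited Information

**Theorem 3.1 (Square-root law).** *There is a constant $C$, depending only on $A$ and the noise law, such that for every regularizer and all $T$ and $I$,*
$$V_T(I)\le\frac H{\eta_T}+C\sqrt{(1+I)T}.$$
*If $h$ is strongly convex, then also $V_T(\infty)=O(T^{1-\rho})$.*

*Proof idea.* Surplus is controlled by the correlation between a few new noise increments and the response they produce. The total $Z_t$ predicts its latest increments only to order $t^{-1/2}$. Any larger correlation requires information about those increments *given the total*. Read backward in time, these conditional informations sum to $O(I)$. Appendix A gives the proof.

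## 4 Exploiting the Learner's Realized Actions

### 4.1 Persistence Exploitation: Look, Then Best-Respond

After $L$ rounds of max–min play, the noise typically puts one action ahead by at least order $\sqrt L$. If $\eta_T\sqrt L$ is large, a single look identifies that action. The learner then keeps playing it for order $\sqrt L$ rounds, even while it is being exploited.

**Theorem 4.1.** *Suppose the learner has no pure min–max strategy. For every regularizer there are $c_0>0$ and $T_0$ such that, for all $k\ge1$ and $T\ge T_0$,*
$$V_T^{\rm look}(k)\ge c_0\min\{\sqrt{kT},\,T^{1-\rho}\}.$$

The proof is in Appendix B.

**Remark 4.2 (A different mechanism).** Consider the game with rows $(0,0)$, $(1,-2)$, and $(-2,1)$. Its only max–min strategy is the constant first row, and the limiting mean response $(\frac12,\frac12)$ is min–max. None of the three mechanisms of [SV26b] applies, but Theorem 4.1 does.

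### 4.2 The Optimal Order

Combining Theorems 3.1 and 4.1 with (1) gives the following.

**Corollary 4.3.** *Suppose the learner has no pure min–max strategy and $h$ is strongly convex. For large $T$, uniformly in $k\ge1$ and $I\ge\log m$,*
$$V_T^{\rm look}(k)=\Theta\big(\min\{\sqrt{kT},T^{1-\rho}\}\big),\qquad V_T(I)=\Theta\big(\min\{\sqrt{IT},T^{1-\rho}\}\big).$$

This covers the entropic, Euclidean, and Tsallis regularizers. Up to a constant factor, realized actions are as valuable as any signal with the same information budget.

## 5 Multiplicative Weights and Exact Exchange Rates

Let $h$ be negative entropy, so that $Q=Q_h$ is the softmax. Write
$$\operatorname{Var}_y(w)=\sum_{j<l}y_jy_l(w_j-w_l)^2,\qquad v(y)=\mathbb E\operatorname{Var}_y(z)=\sum_{j<l}y_jy_l\sigma_{jl}^2.$$
Let $c$ maximize $v$ on $\Delta_m$, and put $R^2=v(c)$.

**The curve.** For $\lambda>0$ define
$$\theta_t(\lambda)=\sqrt{\eta_t^2+2\lambda\eta_t}-\eta_t,\qquad 
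F_T(I)=\inf_{\lambda>0}\frac1{2\lambda}\Big(I+\frac{R^2}2\sum_{t<T}\theta_t(\lambda)^2\Big),$$
and set $F_T(\infty)=\frac{R^2}2\sum_{t<T}\eta_t$. This curve does not depend on the payoffs. By Lemma C.1,
$$F_T(I)\sim R\sqrt{IT/2}\quad\text{if }I\ll T^{1-2\rho},\qquad F_T(I)\sim F_T(\infty)\quad\text{if }I\gg T^{1-2\rho}.$$

**The game.** Call $A$ *completely mixed* if it has a max–min strategy of full support, and its min–max strategy is unique and has full support. The payoffs enter through two signal-to-noise ratios:
$$\kappa_-=\max_{x^\star\text{ max–min}}\frac{\sum_ix_i^\star\operatorname{Var}_c(A_i)}{R^2},\qquad
\kappa_+=\max_{i,\;j\ne l}\frac{(A_{ij}-A_{il})^2}{\sigma_{jl}^2}.$$

**Theorem 5.1 (Information–surplus curve).** *Let $A$ be completely mixed, and let $I=I_T\le\infty$ satisfy $I/\log T\to\infty$. Then*
$$(1+\kappa_--o(1))\,F_T(I)\le V_T(I)\le(1+\kappa_++o(1))\,F_T(I).$$
*The upper bound holds in every game. If $A$ is completely mixed and $m=2$, the lower bound is exact:*
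$$V_T(I)\sim\Big(1+\frac{|d_-d_+|}{\sigma_{12}^2}\Big)F_T(I),$$
*where $d_-$ and $d_+$ are the least and greatest values of $A_{i1}-A_{i2}$.*

For example, take rock–paper–scissors with independent noise coordinates of variance $s^2$. Then $\kappa_-=1/s^2$ and $\kappa_+=2/s^2$.

*Proof idea.* For the upper bound we keep the sharp constant in the argument of Section 3. For the lower bound we give the optimizer a surrogate random walk, which has the same law as the true one and stays a stationary error away from it. The optimizer cancels the surrogate, so the learner responds to the error alone. The upper bound's inequalities become asymptotically tight when that response is Dirichlet distributed.

At the top of the curve, ordinary looks can replace the designed signal.

**Proposition 5.2 (Threshold for looks).** *Let $A$ be completely mixed. If $k/T^{1-2\rho}\to\infty$, then*
$$V_T^{\rm look}(k)\ge(1+\kappa_--o(1))F_T(\infty).$$
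*When $m=2$, we have $V_T^{\rm look}(k)\sim V_T(\infty)$ if and only if $k/T^{1-2\rho}\to\infty$.*

Appendix C proves both statements.

**Reading the table.** The middle column holds under the hypotheses of Corollary 4.3. The last column is for multiplicative weights in matching pennies, where $\sigma=\sigma_{12}$, $R=\sigma/2$, and $d_\pm=\pm2$.

| Information | Order of $V_T(I)$ | Matching pennies |
|---|---|---|
| $I=0$ | $O(\sqrt T)$ | $\Theta(\sqrt T)$ [SV26b] |
| $\log T\ll I\ll T^{1-2\rho}$ | $\Theta(\sqrt{IT})$ | $\sim\frac{\sigma^2+4}{2\sigma}\sqrt{IT/2}$ |
| $I\asymp T^{1-2\rho}$ | $\Theta(T^{1-\rho})$ | $\sim(1+4/\sigma^2)F_T(I)$ |
| $I\gg T^{1-2\rho}$ | $\Theta(T^{1-\rho})$ | $\sim\frac{\sigma^2+4}8\sum_{t<T}\eta_t$ |

## 6 Conclusion

Accumulated noise protects the learner only to the extent that it stays hidden. Surplus grows as the square root of the optimizer's information until that information reaches order $T^{1-2\rho}$. Past this threshold, more noise increases the surplus against multiplicative weights in completely mixed two-action games.

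Several cases remain open. For $m\ge3$ our constants differ by the factor $(1+\kappa_+)/(1+\kappa_-)$. We have no exact constants for other regularizers, or for looks below the threshold. For games with a pure min–max strategy we prove only upper bounds.

## A Proofs for the Learner's Protection

Fix a causal trajectory with information at most $I$. In this appendix $U_0$ may be any fixed vector. This freedom is used in Lemma C.4.

### A.1 Surplus as accumulated divergence

Let $\Phi_t(u)=\max_{y\in\Delta_m}\{\langle u,y\rangle-h(y)/\eta_t\}$. This function is convex and differentiable, with gradient $Q_h(\eta_tu)$. Define
$$f_t(w)=\Phi_t(U_t+w)-\Phi_t(U_t)-\langle y_t,w\rangle\ge0,\qquad D_t=f_t(z_t-a_t).$$

**Lemma A.1.** *We have*
$$\Big|\operatorname{Surplus}(x)-\sum_{t<T}\mathbb ED_t+\mathbb E\max_jU_{T,j}-\max_jU_{0,j}\Big|\le H/\eta_T .$$

*Proof.* Causality gives $\mathbb E\langle y_t,z_t\rangle=0$. Summing the definition of $D_t$ therefore yields
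$$\operatorname{Surplus}(x)=\sum_{t<T}\mathbb ED_t+\Phi_0(U_0)-\mathbb E\Phi_T(U_T)+\sum_{t<T}\mathbb E(\Phi_{t+1}-\Phi_t)(U_{t+1}).$$
Now use $0\le\max_ju_j-\Phi_t(u)\le H/\eta_t$ and $0\le\Phi_t-\Phi_{t+1}\le H(1/\eta_{t+1}-1/\eta_t)$. ∎

### A.2 Information read backward in time

We use a weighted form of Pinsker's inequality.

**Lemma A.2.** *Let $\operatorname{KL}(\mu\|\mu')=\iota<\infty$, and suppose $\nu=\frac13\mathbb E_\mu f^2+\frac23\mathbb E_{\mu'}f^2$ is finite. Then*
$$\mathbb E_\mu f-\mathbb E_{\mu'}f\le\sqrt{2\iota\nu}\le\iota+\nu/2 .$$

*Proof.* Let $\Lambda=d\mu/d\mu'$. By Cauchy–Schwarz,
$$\big(\mathbb E_{\mu'}[f(\Lambda-1)]\big)^2\le\mathbb E_{\mu'}\Big[f^2\frac{\Lambda+2}3\Big]\;\mathbb E_{\mu'}\Big[\frac{3(\Lambda-1)^2}{\Lambda+2}\Big].$$
The first factor equals $\nu$. The second is at most $2\iota$, by the inequality $3(u-1)^2\le2(u+2)(u\log u-u+1)$ for $u\ge0$ [Kem69]. ∎

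Suppose $I<\infty$ and fix an integer $r\ge1$. Put
$$\zeta_t=(z_t,\dots,z_{t+r-1}),\qquad \iota_t=\operatorname{MI}(x_{\le t};\zeta_t\mid Z_{t+r}).$$
Let $\mathbb E'$ refer to the law that preserves the marginals of $(x_{\le t},Z_{t+r})$ and $(\zeta_t,Z_{t+r})$ but makes $x_{\le t}$ and $\zeta_t$ conditionally independent given $Z_{t+r}$. The KL divergence from the true law to this one is $\iota_t$.

**Lemma A.3.** *We have $\sum_{t<T}\iota_t\le rI$. Moreover, let $\hat y$ be a function of $(x_{\le t},Z_{t+r})$ with $|\hat y|\le1$, and let $\varphi=\varphi(\zeta_t)\in\mathbb R^m$ be centered and square integrable. Then*
$$|\mathbb E'\langle\hat y,\varphi\rangle|\le\|\varphi\|_{L^2}\sqrt{\tfrac r{t+1}},\qquad
\mathbb E\langle\hat y,\varphi\rangle\le\|\varphi\|_{L^2}\Big(\sqrt{2\iota_t}+\sqrt{\tfrac r{t+1}}\Big).$$

*Proof.* Put $N=T+r$. The increments $z_{t+r},\dots,z_{N-1}$ are independent of $(x_{\le t},z_{<t+r})$, so conditioning on them leaves $\iota_t$ unchanged. Given these increments, $Z_{t+r}$ and $Z_N$ determine each other. Enlarging $x_{\le t}$ to $x$ and applying the chain rule gives
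$$\iota_t\le\sum_{s=t}^{t+r-1}\operatorname{MI}(x;z_s\mid Z_N,z_{s+1},\dots,z_{N-1}).$$
Summed over all $s<N$, these terms equal $\operatorname{MI}(x;z_{<N}\mid Z_N)$. This is at most $\operatorname{MI}(x;z_{<N})\le I$, because $Z_N$ is a function of $z_{<N}$. Each $s$ occurs for at most $r$ values of $t$, which proves the first claim.

The increments $z_{<t+r}$ contain at least $(t+1)/r$ disjoint groups of size $r$. By exchangeability, $\mathbb E[\varphi\mid Z_{t+r}]$ equals the conditional expectation of the average of $\varphi$ over these groups. Its $L^2$ norm is thus at most $\|\varphi\|_{L^2}\sqrt{r/(t+1)}$. Since $\mathbb E'\langle\hat y,\varphi\rangle=\mathbb E\langle\hat y,\mathbb E[\varphi\mid Z_{t+r}]\rangle$, the first displayed bound follows. The second follows from Lemma A.2, because $\langle\hat y,\varphi\rangle^2\le|\varphi|^2$ and $\varphi$ has the same distribution under both laws. ∎

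### A.3 Proof of the square-root law

The next statement includes a weight $\omega$, which will later isolate large increments.

**Proposition A.4.** *There is an integer $r$, depending only on $\alpha$ and the noise law, with the following property. For every measurable $\omega:\mathbb R^m\to[0,1]$ with $\mathbb E[\omega(z)z]=0$,*
$$\sum_{t<T}\mathbb E[\omega(z_t)D_t]\le2\|\omega(z_0)Z_r\|_{L^2}\big(\sqrt{2rIT}+2\sqrt{rT}\big).$$

*Proof.* **Simulating the optimizer's step with noise.** Let $W=z_{t+1}+\dots+z_{t+r-1}$, $X=W/\sqrt{r-1}$, and $\chi=X/(1+|X|)$. By the central limit theorem and uniform integrability, $M_r=\mathbb E[X\chi^\top]$ converges to a positive definite matrix as $r\to\infty$. Fix $r$ so large that $\beta_a=-M_r^{-1}a/\sqrt{r-1}$ has norm at most $1/2$ whenever $|a|\le\alpha$. Then $\pi_a=1+\langle\beta_a,\chi-\mathbb E\chi\rangle$ satisfies
$$0\le\pi_a\le2,\qquad\mathbb E\pi_a=1,\qquad\mathbb E[\pi_aW]=-a.$$
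The vector $W$ is independent of $(\mathcal F_t,z_t)$. Jensen's inequality under the density $\pi_{a_t}$, together with $f_t\ge0$, gives
$$D_t\le2\,\mathbb E[f_t(z_t+W)\mid\mathcal F_t,z_t].$$

**Passing to a correlation.** Convexity and $f_t(0)=0$ imply
$$f_t(z_t+W)\le\langle\hat y-y_t,z_t+W\rangle,\qquad \hat y=Q_h(\eta_t(U_t+z_t+W)).$$
The vector $\varphi=\omega(z_t)(z_t+W)$ is centered and independent of $y_t$. Hence $\mathbb E[\omega(z_t)D_t]\le2\,\mathbb E\langle\hat y,\varphi\rangle$.

Since $U_t+z_t+W=U_0-\sum_{\tau<t}a_\tau+Z_{t+r}$, Lemma A.3 applies to $\hat y$. Sum its bound over $t$, using $\sum_t\sqrt{\iota_t}\le\sqrt{rIT}$. ∎

*Proof of Theorem 3.1.* A min–max strategy $y^\star$ satisfies $\langle a_t,y^\star\rangle\le0$. Therefore $\mathbb E\max_jU_{T,j}\ge\mathbb E\langle y^\star,U_T\rangle\ge0$. Lemma A.1 and Proposition A.4 with $\omega\equiv1$ give the first bound. If $h$ is strongly convex, then $Q_h$ is Lipschitz, so
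$$D_t\le C\eta_t(|z_t|+\alpha)^2.\tag{2}$$
Summing gives the second bound. ∎

## B Proof for Persistence Exploitation

We prove Theorem 4.1. Its hypothesis says that $\gamma=\min_j\max_iA_{ij}>0$. Fix a max–min strategy $x^\star$. We choose constants $\varepsilon$ and $L_0$ below.

**The strategy.** Put
$$L=\big\lceil\max\{T/(4k),\,L_0/\eta_T^2\}\big\rceil,\qquad\ell=\lfloor\varepsilon\sqrt L\rfloor .$$
Uniformly in $k$, we have $L\to\infty$, and $L\le T/2$ for large $T$. Use $\min\{k,\lfloor T/(2L)\rfloor\}\ge T/(4L)$ disjoint blocks of the form $[\tau-L,\tau+L)$. In each block, look at $J=J_\tau$ and play a best response to $J$ in rounds $\tau+1,\dots,\tau+\ell$. In every other round play $x^\star$, which earns at least zero.

**A clear leader persists.** Let $\Gamma$ be the gap between the two largest coordinates of $U_\tau$, and put $b=4(\alpha+1)\varepsilon$. The vector $U_\tau$ is the sum of $Z_\tau-Z_{\tau-L}$ and an independent vector. Apply the central limit theorem, with uniform convergence of distribution functions, to each pair of coordinates. This gives
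$$\Pr(\Gamma\le b\sqrt L)\le Cb+o(1).$$
For each $t\in[\tau,\tau+\ell]$, Chebyshev's inequality gives $|U_t-U_\tau|\le(\alpha+1)\varepsilon\sqrt L$ with probability $1-o(1)$, uniformly in $t$. When this holds and $\Gamma>b\sqrt L$, the leader $j^\ast$ at time $\tau$ still leads at time $t$ by at least $b\sqrt L/2$.

**The learner plays the leader.** On that event, comparing $y_t$ with $e_{j^\ast}$ in the regularized objective gives
$$\tfrac12\eta_tb\sqrt L\,(1-y_{t,j^\ast})\le\eta_t\langle U_t,e_{j^\ast}-y_t\rangle\le H.$$
The same bound holds at time $\tau$, where it controls the probability that $J\ne j^\ast$. Consequently
$$\mathbb E[1-y_{t,J}]\le Cb+\frac{4H}{b\sqrt{L_0}}+o(1).$$

**Summing the gain.** A best response to $J$ earns at least $\gamma-(\gamma+\alpha)(1-y_{t,J})$. Choose $\varepsilon$ small, then $L_0$ large, then $T_0$ large, so that its expectation is at least $\gamma/2$. The surplus is then at least
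$$\frac T{4L}\cdot\frac{\gamma\ell}2\ge c_0\min\{\sqrt{kT},T^{1-\rho}\}.\qquad∎$$

## C Proofs for Multiplicative Weights

Put $M_T=\min\{\sqrt{IT},T^{1-\rho}\}$. Since $I\to\infty$, both $\sqrt T$ and $1/\eta_T$ are $o(M_T)$. The symbol $\varepsilon_t$ denotes nonnegative numbers that tend to zero and do not depend on the trajectory or on $T$.

We use three facts. First, the Hessian of $\Phi_t$ at $u$ is the quadratic form $\eta_t\operatorname{Var}_{Q(\eta_tu)}(\cdot)$, which is at most $\eta_t|\cdot|^2$. Second, each ratio $Q(u+w)_j/Q(u)_j$ lies in $[e^{-2|w|},e^{2|w|}]$. A variance is a minimum of mean squares, so
$$e^{-2|w|}\operatorname{Var}_{Q(u)}\le\operatorname{Var}_{Q(u+w)}\le e^{2|w|}\operatorname{Var}_{Q(u)}.\tag{3}$$
Third, $v(y)=\sum_jy_j\Sigma_{jj}-y^\top\Sigma y$ on $\Delta_m$. First-order optimality at $c$ therefore gives
$$(y-c)^\top\Sigma(y-c)\le R^2-v(y).\tag{4}$$

### C.1 Properties of the curve

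The number $\theta_t=\theta_t(\lambda)$ is the positive solution of
$$\theta_t+\frac{\theta_t^2}{2\eta_t}=\lambda.\tag{5}$$
In particular, $\theta_t\le\lambda$ and $\theta_t^2\ge\min\{\lambda^2/4,\lambda\eta_t\}$.

**Lemma C.1.** *We have $F_T(I)=\Theta(M_T)$. Moreover:*

1. *if $I=o(T^{1-2\rho})$, then $F_T(I)\sim R\sqrt{IT/2}$;*
2. *if $I/T^{1-2\rho}\to\infty$, then $F_T(I)\sim F_T(\infty)$;*
3. *if $I=O(T^{1-2\rho})$, then $\limsup F_T(I)/F_T(\infty)<1$.*

*Proof.* The objective defining $F_T(I)$ is $I/(2\lambda)+\mathcal B(\lambda)$, where
$$\mathcal B(\lambda)=\frac{R^2}{4\lambda}\sum_{t<T}\theta_t^2=\frac{R^2}2\sum_{t<T}\eta_t\frac{\theta_t}{\theta_t+2\eta_t}$$
is increasing in $\lambda$. From $\theta_t\le\lambda$ we get $F_T(I)\le R\sqrt{IT/2}$. Letting $\lambda\to\infty$ gives $F_T(I)\le F_T(\infty)$. The lower bound on $\theta_t^2$ gives $F_T(I)=\Omega(M_T)$.

Let $N$ be a large constant. In case 1, (5) gives $\theta_t\sim\lambda$ uniformly for $\lambda\le N\sqrt{I/T}$. Larger $\lambda$ are excluded because $\mathcal B$ is increasing.

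In case 2, the term $I/(2\lambda)$ excludes $\lambda\le N\eta_T$. Also $\liminf_T\mathcal B(N\eta_T)/F_T(\infty)\to1$ as $N\to\infty$, because $\theta_t/\eta_t=\sqrt{1+2N\eta_T/\eta_t}-1$.

In case 3, take $\lambda=N\eta_T$, so that $\theta_t/\eta_t\le\sqrt{2N}$. Then $F_T(I)/F_T(\infty)\le C/N+1-2/(2+\sqrt{2N})$, which is less than one for large $N$. ∎

### C.2 Second-order expansion of the surplus

Define the gains from the noise and from the optimizer's own steps by
$$G_t=\eta_t\,\mathbb E\,v(y_t),\qquad K_t=\eta_t\,\mathbb E\operatorname{Var}_{y_t}(a_t).$$
Comparing the two sums over pairs $j<l$ shows that $K_t\le\kappa_+G_t$.

**Lemma C.2.** *Fix $U_0$. Uniformly over causal trajectories with information at most $I$, we have $\sum_{t<T}G_t=O(M_T)$ and*
$$\operatorname{Surplus}(x)=\tfrac12\sum_{t<T}(G_t+K_t)-\mathbb E\max_jU_{T,j}+o(M_T).$$

*Proof.* Let $w_t=z_t-a_t$, so that $\eta_t\mathbb E\operatorname{Var}_{y_t}(w_t)=G_t+K_t$. Taylor's formula and (3) give
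$$\tfrac12\eta_te^{-2\eta_t|w_t|}\operatorname{Var}_{y_t}(w_t)\le D_t\le\tfrac12\eta_te^{2\eta_t|w_t|}\operatorname{Var}_{y_t}(w_t).\tag{6}$$

**Lower estimate.** Condition on $\mathcal F_t$ and apply dominated convergence to each pair $j<l$, uniformly over $|a_t|\le\alpha$. Since every $\sigma_{jl}$ is positive, this gives $\mathbb ED_t\ge\frac12(1-\varepsilon_t)(G_t+K_t)$. Proposition A.4 and (2) give $\sum\mathbb ED_t=O(M_T)$. Hence $\sum(G_t+K_t)=O(M_T)$, and
$$\sum\mathbb ED_t\ge\tfrac12\sum(G_t+K_t)-o(M_T).$$

**Small increments.** For fixed $B$, (6) gives
$$\sum\mathbb E[D_t;|z_t|\le B]\le\tfrac12\sum(G_t+K_t)+o(M_T).$$

**Large increments.** For large $B$, put
$$\bar z=\mathbb E[z;|z|>B],\qquad\Sigma_B=\mathbb E[zz^\top;|z|\le B],\qquad\delta_B=\|\Sigma_B^{-1}\|\,\mathbb E[|z|^2;|z|>B].$$
Then $\delta_B\to0$ as $B\to\infty$. Define
$$\omega_B(z)=\begin{cases}1,&|z|>B,\\ \delta_B-(1-\delta_B)\langle\Sigma_B^{-1}\bar z,z\rangle,&|z|\le B.\end{cases}$$
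Since $B|\bar z|\le\mathbb E[|z|^2;|z|>B]$, we have $0\le\omega_B\le2\delta_B$ on $\{|z|\le B\}$. Also $\mathbb E[\omega_B(z)z]=\bar z-\delta_B\bar z-(1-\delta_B)\bar z=0$. By Proposition A.4 and (2),
$$\sum_{t<T}\mathbb E[D_t;|z_t|>B]\le C\min\Big\{\|\omega_B(z_0)Z_r\|_{L^2}\sqrt{IT},\ \mathbb E[(|z|+\alpha)^2;|z|>B]\,T^{1-\rho}\Big\}.$$
For $I=\infty$ we use only the second bound. Both coefficients tend to zero as $B\to\infty$, by dominated convergence. Let $T\to\infty$ and then $B\to\infty$, and apply Lemma A.1. ∎

### C.3 Proof of the upper bounds

**Lemma C.3.** *Uniformly over causal trajectories with information at most $I$,*
$$\tfrac12\sum_{t<T}G_t\le(1+o(1))F_T(I).$$

*Proof.* For $I=\infty$ this follows from $v\le R^2$. Otherwise, use the notation of Lemma A.3 with $r=1$. The response $\hat y=Q(\eta_t(U_t+z_t))$ is a function of $(x_{\le t},Z_{t+1})$. Put
$$f=\langle\hat y-c,z_t\rangle,\qquad \nu_t=\mathbb E\,(y_t-c)^\top\Sigma(y_t-c).$$
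By (4), $\nu_t\le R^2-G_t/\eta_t$.

**First moments.** By (3) and dominated convergence,
$$\mathbb Ef=\mathbb E\langle\hat y-y_t,z_t\rangle\ge\eta_t\,\mathbb E\big[e^{-2\eta_t|z_t|}\operatorname{Var}_{y_t}(z_t)\big]\ge(1-\varepsilon_t)G_t.$$
Lemma A.3 gives $\mathbb E'f\le C/\sqrt{t+1}$.

**Second moments.** Since $|\hat y-y_t|\le\min\{2,\eta_t|z_t|\}$, dominated convergence gives $\mathbb Ef^2\le\nu_t+\varepsilon_t$. By exchangeability and the law of large numbers,
$$\widehat\Sigma_t:=\mathbb E[z_tz_t^\top\mid Z_{t+1}]=\mathbb E\Big[\frac1{t+1}\sum_{s\le t}z_sz_s^\top\,\Big|\,Z_{t+1}\Big]\longrightarrow\Sigma\quad\text{in }L^1.$$
Hence $\mathbb E'f^2=\mathbb E(\hat y-c)^\top\widehat\Sigma_t(\hat y-c)\le\nu_t+\varepsilon_t$ as well.

**Combining the estimates.** Lemma A.2, applied to $\theta_tf$, gives
$$(1-\varepsilon_t)\theta_tG_t\le\iota_t+\frac{C\theta_t}{\sqrt{t+1}}+\frac{\theta_t^2}2\Big(R^2-\frac{G_t}{\eta_t}+\varepsilon_t\Big).$$
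Move the term containing $G_t$ to the left and use (5):
$$(1-\varepsilon_t)\lambda G_t\le\iota_t+\frac{C\lambda}{\sqrt{t+1}}+\frac{\theta_t^2}2(R^2+\varepsilon_t).$$
Given $\varepsilon>0$, discard the boundedly many rounds with $\varepsilon_t>\varepsilon$. Sum the rest, divide by $2\lambda$, and take the infimum over $\lambda$. The result is
$$\frac{1-\varepsilon}2\sum_{t<T}G_t\le\Big(1+\frac\varepsilon{R^2}\Big)F_T(I)+O(\sqrt T).\qquad∎$$

Lemmas C.1–C.3 prove the general upper bound in Theorem 5.1, since $K_t\le\kappa_+G_t$ and $\mathbb E\max_jU_{T,j}\ge0$.

**Geometry of completely mixed games.** From now on $A$ is completely mixed, with min–max strategy $y^\star$. Complementary slackness gives $Ay^\star=0$. It also shows that $x$ is max–min exactly when $A^\top x=0$.

If $Au=0$, then $y^\star+\varepsilon(u-\langle\mathbf 1,u\rangle y^\star)$ is min–max for small $\varepsilon$. By uniqueness, $u$ is parallel to $y^\star$. The rows therefore span $\mathcal L=(y^\star)^\perp$. A strictly positive combination of the rows is zero, so their convex hull contains a ball in $\mathcal L$ of some radius $\gamma_0>0$ about the origin.

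**Lemma C.4.** *If $m=2$, then $\kappa_-=|d_-d_+|/\sigma_{12}^2$ and $\sum_{t<T}K_t\le\kappa_-\sum_{t<T}G_t+o(M_T)$, uniformly as above.*

*Proof.* Write $d(a)=a_1-a_2$. We have $d_-<0<d_+$. For $d\in[d_-,d_+]$,
$$d^2\le|d_-d_+|+(d_-+d_+)d,$$
with equality at the endpoints. A strategy $x$ is max–min exactly when $d(A^\top x)=0$, which gives the formula for $\kappa_-$. The same inequality gives
$$K_t\le\kappa_-G_t+(d_-+d_+)\,\eta_t\mathbb E[y_{t,1}y_{t,2}\,d(a_t)].$$

To bound the sum of the last terms, run the same trajectory and noise against a learner with initial score $e_1$. Its responses are $y_t'=Q(\eta_t(U_t+e_1))$. By (3), its values of $G_t$ and $K_t$ differ from the original ones by factors $1+O(\eta_t)$. Lemma C.2 then shows that the two surpluses differ by $o(M_T)$. Computed directly, their difference is
$$\sum_{t<T}\mathbb E[d(a_t)(y'_{t,1}-y_{t,1})]=\sum_{t<T}\eta_t\mathbb E[y_{t,1}y_{t,2}\,d(a_t)]+O\Big(\sum_{t<T}\eta_tG_t\Big).$$
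The error term is $o(M_T)$, which completes the proof. ∎

Together with Lemmas C.2 and C.3, this gives the exact upper bound for $m=2$.

### C.4 The Dirichlet error law

Let $\Pi u=u-\langle y^\star,u\rangle\mathbf 1$. This map projects onto $\mathcal L$ and leaves responses unchanged. Fix a full-support $q\in\Delta_m$ and $\theta,\eta>0$. Define
$$Y\sim\operatorname{Dirichlet}\Big(\frac\theta\eta q\Big),\qquad\xi=\frac1\eta\Pi\log Y,\qquad g=\frac{\theta\eta}{\theta+\eta},$$
with the logarithm taken coordinatewise. Then $Q(\eta\xi)=Y$.

**Lemma C.5.** *Let $z$ be independent of $\xi$. Then:*

1. *$\eta\,\mathbb E\operatorname{Var}_Y(w)=g\operatorname{Var}_q(w)$ for every $w$;*
2. *$\mathbb E|\xi|\le C_q/g$;*
3. *$\operatorname{MI}(\Pi z;\Pi z+\xi)\le(1+o(1))\frac12R^2\theta g$ as $\eta\to0$, uniformly in $\theta$.*

*Proof.* Put $s=\theta/\eta$. Part 1 follows from $\mathbb E[Y_jY_l]=\frac s{s+1}q_jq_l$ for $j\ne l$.

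For part 2, write $\xi=\eta^{-1}\Pi(\log(\Gamma_j/s))_j$ with independent $\Gamma_j\sim\operatorname{Gamma}(sq_j)$. For $\Gamma\sim\operatorname{Gamma}(b)$, the variable $\log(\Gamma/b)$ has mean in $[-1/b,0]$ and variance at most $1/b+1/b^2$. Thus $\mathbb E|\xi|\le C_q(1+1/s)/\eta=C_q/g$.

For part 3, let $\Psi(u)=\eta^{-1}\log\sum_je^{\eta u_j}-\langle q,u\rangle$. This function is $2$-Lipschitz and invariant under common shifts. The softmax has Jacobian proportional to $\prod_jY_j$, so $\xi$ has density $p\propto e^{-\theta\Psi}$ on $\mathcal L$. Using $p$ as a reference law for the output gives
$$\operatorname{MI}(\Pi z;\Pi z+\xi)\le\mathbb E\log\frac{p(\xi)}{p(\xi+\Pi z)}=\theta\,\mathbb E\psi(z),\qquad\psi(w):=\mathbb E[\Psi(\xi+w)-\Psi(\xi)].$$
Here $\psi(0)=0$ and $\nabla\psi(0)=\mathbb EY-q=0$. By part 1, $\nabla^2\psi(0)$ is the form $g\operatorname{Var}_q$.

We compare $\nabla^2\psi(w)$ with $\nabla^2\psi(0)$ in two ways. By (3), it is larger by a factor of at most $e^{2\eta|w|}$. Changing variables and using $p(u-\Pi w)\le e^{2\theta|w|}p(u)$, it is larger by a factor of at most $e^{2\theta|w|}$. Since $\min\{\theta,\eta\}\le2g$,
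$$\psi(w)\le\tfrac12e^{4g|w|}g\operatorname{Var}_q(w).$$
When $g|w|>\varepsilon$, use instead $\psi(w)\le2|w|\le2g|w|^2/\varepsilon$. Because $g\le\eta$, we obtain
$$\mathbb E\psi(z)\le\tfrac12e^{4\varepsilon}gR^2+\frac{2g}\varepsilon\,\mathbb E[|z|^2;|z|>\varepsilon/\eta].$$
Let $\eta\to0$ and then $\varepsilon\to0$. ∎

### C.5 Proof of the lower bound

The case $I=\infty$ follows from the case $I=T$ and Lemma C.1, so assume $I<\infty$. Let $x^\star$ attain $\kappa_-$, and put
$$\bar v(y)=v(y)+\sum_ix_i^\star\operatorname{Var}_y(A_i),\qquad\text{so that}\quad\bar v(c)=(1+\kappa_-)R^2 .$$
Fix a full-support $q$ and an integer $N\ge3$, and put $\delta=1/N$. Constants may now depend on $q$ and $N$.

**Allocating the budget.** Let $g_t=\theta_t\eta_t/(\theta_t+\eta_t)$. By continuity, we can choose $\lambda$ such that
$$\tfrac12R^2\sum_{t<T}\theta_tg_t=(1-\delta)I.\tag{7}$$
Equation (5) implies $2\lambda g_t=\theta_tg_t+\theta_t^2$. Therefore
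$$(1-\delta)F_T(I)\le F_T((1-\delta)I)\le\tfrac12R^2\sum_{t<T}g_t.\tag{8}$$
The sequences $\theta_t$ and $g_t$ are nonincreasing, and $g_t/\eta_t$ is nondecreasing. Since $g_t\le\theta_t\le\lambda$, (7) gives $\lambda=\Omega(T^{-1/2})$. The bound following (5) then gives $1/g_t=O(\sqrt T)$ for $t<T$.

**The signal.** Put $\ell=\lfloor T/N^2\rfloor$. The *epochs* are the intervals $[b\ell,(b+1)\ell)$ for $N\le b<N^2$. Outside them, the optimizer plays $x^\star$.

In an epoch starting at $\tau$, let $\xi$ have the law of Section C.4 with parameters $(\theta_\tau,\eta_\tau)$. Draw an independent copy $\xi_\tau$. Send the optimizer the coordinatewise integer part $O_\tau$ of $\Pi U_\tau-\xi_\tau$.

After each round $t$ of the epoch, use fresh randomness to draw $(s_t,\xi_{t+1})$ from the conditional law of the independent pair $(\Pi z,\xi)$ given that its sum equals $\Pi z_t+\xi_t$. Send the optimizer $s_t$. By construction,
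$$s_t+\xi_{t+1}=\Pi z_t+\xi_t.$$
By induction, the signals $s_t$ in the epoch are i.i.d. copies of $\Pi z$. Each $\xi_t$ has the law of $\xi$ and is independent of $s_\tau,\dots,s_{t-1}$.

**The strategy.** Let $\operatorname{clip}$ be the projection onto the centered ball of radius $\delta\gamma_0$ in $\mathcal L$. The optimizer privately draws independent rows $i_t\sim x^\star$. It starts the epoch with $W_\tau=0$ and $W'_\tau=\Pi O_\tau$, and plays so that
$$a_t=(1-2\delta)A_{i_t}+\operatorname{clip}W_t+\operatorname{clip}W'_t.$$
This vector is a convex combination of rows. The updates are
$$W_{t+1}=W_t-\operatorname{clip}W_t+s_t-(1-2\delta)A_{i_t},\qquad W'_{t+1}=W'_t-\operatorname{clip}W'_t.$$
The trajectory is causal. The vector $\Pi U_t-\xi_t-W_t-W'_t$ is constant during the epoch, and at the start it is a rounding error. Hence
$$|\Pi U_t-\xi_t-W_t-W'_t|\le C.\tag{9}$$

**Controlling the scores.** The increment $s_t-(1-2\delta)A_{i_t}$ is centered, square integrable, and independent of $W_t$. Therefore
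$$\mathbb E|W_{t+1}|^2\le\mathbb E|W_t|^2-2\delta\gamma_0\,\mathbb E|W_t|+C.$$
It follows that $\mathbb E|W_t|^2=O(T)$ and $\sum_t\mathbb E|W_t|=O(T)$. The norm of $W'_t$ falls by $\delta\gamma_0$ per round until it reaches zero.

Use (9), Lemma C.5(2), and induction over the boundedly many epochs. This gives $\mathbb E|\Pi U_t|=O(\sqrt T)$ at every epoch boundary and at $t=T$. Consequently
$$\mathbb E|O_\tau|=O(\sqrt T),\qquad\sum_t\Pr(W'_t\ne0)=O(\sqrt T),\qquad\mathbb E\max_jU_{T,j}=O(\sqrt T).\tag{10}$$
The last estimate also uses $\mathbb E\langle y^\star,U_T\rangle=0$.

**Counting the information.** By (10), each integer vector $O_\tau$ has entropy $O(\log T)$. The private rows are independent of the noise and the signals $s_t$ jointly. Given $\Pi z_t+\xi_t$, the signal $s_t$ is independent of the noise and of all earlier $s_{t'}$. The chain rule and data processing give
$$\operatorname{MI}(x;z_{<T})\le O(\log T)+\sum_t\operatorname{MI}(s_t;\Pi z_t+\xi_t).$$
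By Lemma C.5(3), an epoch contributes at most $(1+o(1))\frac12R^2\ell\theta_\tau g_\tau$. By monotonicity, $\ell\theta_\tau g_\tau\le\sum_{t=\tau-\ell}^{\tau-1}\theta_tg_t$. Using (7) and $\log T=o(I)$, the total is at most $(1-\delta+o(1))I\le I$ for large $T$.

**Computing the gain.** The row $A_{i_t}$ is centered and independent of $(y_t,W_t,W'_t)$. Hence
$$G_t+K_t\ge(1-2\delta)^2\eta_t\,\mathbb E\bar v(y_t).$$
Put $Y_t=Q(\eta_\tau\xi_t)$ and $\beta=\eta_t/\eta_\tau\in[1-\delta,1]$. Then
$$Q(\eta_t\xi_t)_j=\frac{Y_{t,j}^\beta}{\sum_lY_{t,l}^\beta}\ge m^{-\delta}Y_{t,j}.$$
On the event $W'_t=0$, (3) and (9) therefore give
$$\bar v(y_t)\ge m^{-2\delta}e^{-2\eta_t(|W_t|+C)}\bar v(Y_t).$$
The variables $Y_t$ and $W_t$ are independent. By Lemma C.5(1),
$$\eta_t\mathbb E\bar v(y_t)\ge(1-\delta)m^{-2\delta}g_\tau\bar v(q)\big(1-2\eta_t(\mathbb E|W_t|+C)\big)-C\Pr(W'_t\ne0).$$

Over an epoch, $\sum_t\eta_t(\mathbb E|W_t|+C)=o(\ell)$ and $g_\tau\ge g_t$. Since $g_t/\eta_t$ is nondecreasing, the rounds before the first epoch carry at most a $\delta^{1-\rho}+o(1)$ fraction of $\sum_{t<T}g_t$. Fewer than $N^2$ rounds follow the last epoch. Lemma C.2, (8), and (10) now give
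$$\liminf_{T\to\infty}\frac{V_T(I)}{F_T(I)}\ge(1-2\delta)^2(1-\delta)^2m^{-2\delta}(1-\delta^{1-\rho})\frac{\bar v(q)}{R^2}.$$
Let $N\to\infty$ and then $q\to c$. This completes the proof of Theorem 5.1. ∎

### C.6 Proof of the threshold for looks

Keep $x^\star$ and $\bar v$ as above. Fix a full-support $q$ and $\delta\in(0,1)$. Since $k/T^{1-2\rho}\to\infty$, there are integers $\ell\to\infty$ with $T/k\le\ell=o(\eta_T^{-2})$.

**The strategy.** Starting at time $\lceil\delta T\rceil$, use as many blocks $[\tau,\tau+\ell)$ as fit. Play $x^\star$ elsewhere. In each block, look at $J_\tau$ and play so that
$$a_t=(1-\delta)A_{i_t}+\mathbf 1\{t>\tau\}\frac{\sqrt\ell}{\ell-1}\Pi(e_{J_\tau}-q),$$
where the rows $i_t\sim x^\star$ are drawn independently. This uses at most $k$ looks and is feasible for large $T$.

**A drift inequality.** Write $\|u\|_{\rm sp}=\max_ju_j-\min_ju_j$ and $\Psi_t(u)=\Phi_t(u)-\langle q,u\rangle$. Then $\Psi_t$ is nonincreasing in $t$, and for $t\le T$,
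$$q_{\min}\|u\|_{\rm sp}-H/\eta_T\le\Psi_t(u)\le\|u\|_{\rm sp}.\tag{11}$$
Let $\mathbb E_\tau$ condition on the history before round $\tau$. The displacement $U_{\tau+\ell}-U_\tau$ has conditional mean $-\sqrt\ell\,\Pi(y_\tau-q)$ and conditional second moment $O(\ell)$. Hence $X_\tau=\Psi_\tau(U_{\tau+\ell})-\Psi_\tau(U_\tau)$ satisfies
$$\mathbb E_\tau X_\tau\le-\sqrt\ell\,|y_\tau-q|^2+C\eta_T\ell,\qquad\mathbb EX_\tau^2\le C\ell.\tag{12}$$

**The response stays near $q$.** At the start of the first block, $\mathbb E\|U_\tau\|_{\rm sp}=O(\sqrt T)$. Summing (12) and using (11) gives
$$\ell\sum_\tau\mathbb E|y_\tau-q|^2\le C\sqrt\ell\,(\sqrt T+T\eta_T)=o(T).$$
The derivative of $y=Q(\eta u)$ with respect to $\log\eta$ has the bounded coordinates $y_j(\log y_j-\sum_ly_l\log y_l)$. Within a block, therefore,
$$\mathbb E|y_t-y_\tau|\le C\eta_T\sqrt\ell+C\log(\eta_\tau/\eta_t)=o(1).$$
As in Section C.5, $G_t+K_t\ge(1-\delta)^2\eta_t\mathbb E\bar v(y_t)$ inside the blocks. It follows that
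$$\sum_{t<T}(G_t+K_t)\ge(1-\delta)^2\,\bar v(q)\sum_{\delta T\le t<T}\eta_t-o(T^{1-\rho}).\tag{13}$$

**The terminal cost is negligible.** Call a block *good* if $\min_jy_{\tau,j}\ge q_{\min}/2$. In a good block, $\|U_\tau\|_{\rm sp}\le C/\eta_T$. In any other block, (12) gives $\mathbb E_\tau X_\tau\le0$ for large $T$.

Sum the increments from the last good block, or from the first block if none is good. The final value of $\Psi$ is then at most the sum of four terms:

- the span of the score at the start of the first block;
- $C/\eta_T$;
- $\max_\tau|X_\tau|$;
- twice the maximum absolute value of the martingale with increments $X_\tau-\mathbb E_\tau X_\tau$.

Since $\sum_\tau\mathbb EX_\tau^2=O(T)$, each term has expectation $O(\sqrt T)$, the last by Doob's inequality. The fewer than $\ell$ remaining rounds add $O(\sqrt\ell)$ to the expected span. By (11) and $\mathbb E\langle y^\star,U_T\rangle=0$, we get $\mathbb E\max_jU_{T,j}=O(\sqrt T)$.

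Apply Lemma C.2 with $I=\infty$ together with (13). Letting $\delta\to0$ and $q\to c$ proves the first claim of Proposition 5.2.

When $m=2$, this lower bound matches $V_T(\infty)$ by Theorem 5.1. Conversely, suppose $k=O(T^{1-2\rho})$ along a subsequence. Then (1), Theorem 5.1, and Lemma C.1(3) keep $V_T^{\rm look}(k)/V_T(\infty)$ bounded away from one along that subsequence. ∎
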